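# Optimal Sketching of Categorical Data for k-Modes Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a categorical dataset can be compressed without disturbing its $k$-modes objective. For every dataset, $O(k/\varepsilon^2)$ reweighted attributes preserve the cost of every partition into at most $k$ clusters within a factor $1\pm\varepsilon$. The bound has no logarithmic factors and is independent of the number of points, attributes and categories. It is optimal for every $k\ge2$, even among sketches that compute arbitrary new attributes over arbitrary alphabets. We also determine the alphabet that a sketch needs. Here $O(1/\varepsilon^2)$ symbols suffice and are necessary for large $k$, while the best distortion of binary sketches is exactly $4/3$. As a consequence, $k$-median clustering in $\ell_1$ admits dimension reduction to $O(k/\varepsilon^2)$ coordinates.

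## 1 Introduction

Categorical datasets often have far more attributes than a clustering algorithm can comfortably process. Verma, Pratap and Bera [1] compress them with a binary sketch called Cabin, run the $k$-modes algorithm [2] on the sketches, and report clusters close to those of the full data. Their analysis concerns pairwise Hamming distances. The $k$-modes cost is not a function of these distances, and the mode of a cluster is usually not a data point. It is therefore unclear which sketches can stand in for the data during clustering, and how small they can be.

Let $X$ be a collection of $N$ points in $\Sigma^n$, repetitions allowed, where $\Sigma$ is a finite set of categories. Attribute $i$ has a weight $w_i\ge0$, typically 1. Writing $[\cdot]$ for an indicator, put
$$HD_w(x,y)=\sum_i w_i[x_i\ne y_i],\qquad \mathrm{cost}_i(C)=\min_{a\in\Sigma}|\{x\in C:x_i\ne a\}|\quad(C\subseteq X).$$
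A *$k$-clustering* $P$ is a partition of $X$ into at most $k$ clusters. Its $k$-modes cost is $\mathrm{cost}_w(P)=\sum_iw_i\,\mathrm{cost}_i(P)$, where $\mathrm{cost}_i(P)=\sum_{C\in P}\mathrm{cost}_i(C)$.

**Problem statement:** An *$\varepsilon$-sketch of dimension $d$* maps the data vectors to categorical vectors with $d$ weighted attributes, so that the cost of every $k$-clustering changes by a factor between $1-\varepsilon$ and $1+\varepsilon$. Find (i) the smallest dimension and (ii) the smallest alphabet for which an $\varepsilon$-sketch always exists.

A natural approach is to apply one-hot encoding and then a reduction for $k$-means. This replaces the impurity $1-\max_ap_a$ of a category distribution $p$ by $1-\sum_ap_a^2$, which loses a factor of 2. Another is to sample attributes independently. By the coupon collector bound, this needs $\Omega(k\log k)$ samples already for the points $0,e_1,\dots,e_k$.

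**Our results:** We answer (i) up to a constant factor, and (ii) up to a constant factor for large $k$.

- **Linear size.** Some $O(k/\varepsilon^2)$ of the original attributes, reweighted, form an $\varepsilon$-sketch (Theorem 1). No sparsity is assumed. Since all partitions are preserved, the guarantee also covers clustering under size or fairness constraints.
- **Optimality.** Dimension $\Omega(k/\varepsilon^2)$ is necessary, however the new attributes are computed (Theorem 3).
- **Small alphabets.** The same dimension is attainable with $O(1/\varepsilon^2)$ symbols. With two symbols the best distortion is $4/3$, and the random category map of [1] attains it (Theorems 2 and 4).
- **Numerical data.** Every finite subset of $\ell_1$ maps into $\ell_1^{O(k/\varepsilon^2)}$ with all $k$-median partition costs preserved within $1\pm\varepsilon$ (Theorem 2).

**Informal version of Theorems 1 and 3:** *The dimension needed to preserve all $k$-modes costs of a categorical dataset within $1\pm\varepsilon$ is $\Theta(k/\varepsilon^2)$.*

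The upper bound has two steps. We first show that *mixtures* of clusterings have small Gaussian width under every rescaling of the attributes. For this we replace a mixture by Poisson lists of $O(k)$ records, and recover its costs exactly from the first record that affects each attribute. We then turn the width bound into a volume bound, which lets us delete a quarter of the attributes at a time. The sketch depends on the data, and our construction takes exponential time.

**Organisation of the paper:** Section 2 discusses related work and Section 3 collects background. Section 4 presents the algorithm and its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related work

For Euclidean $k$-means, random projections were analysed in [3]. Cohen et al. [4] showed that $O(k/\varepsilon^2)$ reweighted features preserve all partition costs, using spectral sparsification [5]. This is the closest analogue of Theorem 1, but it relies on the cost being a quadratic form. For Euclidean $k$-means and $k$-median, $O(\varepsilon^{-2}\log(k/\varepsilon))$ random projections suffice [6]. Min-sum clustering is treated in [7].

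In $\ell_1$, preserving all pairwise distances requires dimension polynomial in $N$ [8], and nearly linear in $N$ for small $\varepsilon$ [9]. Newman and Rabinovich [10] showed that $O(N/\varepsilon^2)$ coordinates suffice. Ostrovsky and Rabani [11] cluster in Hamming space by reducing the dimension at one distance scale at a time. Coresets for Hamming $k$-median [12] reduce the number of points instead. We know of no published $\varepsilon$-sketch for $k$-modes whose dimension depends only on $k$ and $\varepsilon$.

The scheme of repeatedly rounding weights inside a convex body of large volume comes from the linear-size $\ell_1$ sparsifiers of Reis and Rothvoss [13]. It was also used for abelian Cayley graphs in [14]. Those volume bounds use the zonotope of a low-dimensional subspace, or the symmetry of a small group. Our cost vectors have neither structure, and our main work is a different route to the volume bound. Within it we borrow Dudley's random sampling argument for entropy [15], the vector contraction principle [16], and a Poisson coupling in the spirit of soft local times [17]. Splitting the data into a reference solution and a residual is standard in the coreset literature.

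## 3 Background

Throughout, $A\ge1$ denotes an absolute constant that may change between occurrences.

### 3.1 Revisiting the random category map

The first step of Cabin replaces each category $a$ by a random bit $\psi(a)$. In [1] all attributes share one map, although the concentration bounds there require independent maps. For example, the encoded distance between $(1,\dots,1)$ and $(2,\dots,2)$ is either 0 or $n$. We use only the distribution of $\psi$ on a single attribute.

### 3.2 Tools

Let $g$ be a standard Gaussian vector. For a bounded set $V$, let $\mathrm{wd}(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, and let $\mathrm{cov}(V,\delta)$ be its Euclidean covering number.

- **(F1) Sudakov, Dudley and Poincaré inequalities** [18]. We have $\delta\sqrt{\ln\mathrm{cov}(V,\delta)}\le A\,\mathrm{wd}(V)$ and $\mathrm{wd}(V)\le A\int_0^\infty\sqrt{\ln\mathrm{cov}(V,\delta)}\,d\delta$. The variance of $\sup_V\langle g,v\rangle$ is at most $\sup_V\|v\|_2^2$.
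- **(F2) Sudakov–Fernique with means** [19]. If Gaussian processes satisfy $\mathbb EG_s=\mathbb EG'_s$ and $\mathbb E(G_s-G_t)^2\le\mathbb E(G'_s-G'_t)^2$ for all $s,t$, then $\mathbb E\sup G\le\mathbb E\sup G'$.
- **(F3) Warren's bound** [20]. Any $M$ real polynomials of degree at most 2 in $K\le M$ variables take at most $(AM/K)^K$ sign patterns in $\{-,0,+\}^M$.
- **(F4) Bourgain–Milman** [21]. A symmetric convex body $D\subset\mathbb R^m$ and its polar satisfy $\mathrm{vol}(D)\,\mathrm{vol}(D^\circ)\ge A^{-m}/m!$.
- **(F5) Partial colouring** [13, Theorem 7]. For every $b>0$ there is an $s$ with the following property. If $Q\subseteq[-1,1]^m$ is a symmetric convex body of volume at least $b^m$, then some $y\in sQ\cap[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$.
- **(F6) Mecke's formula** [22]. For a Poisson process $\Pi$ of intensity $\nu$ and $F\ge0$, we have $\mathbb E\sum_{p\in\Pi}F(p,\Pi\setminus p)=\int\mathbb EF(p,\Pi)\,d\nu(p)$.

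### 3.3 Priced families

A *priced family* $\mathcal F$ is a set of pairs $(f,K)$. Here $f=(f_1,\dots,f_m)$ is a tuple of vectors from a bounded set, and $K\ge0$ is its price. Let $\mathcal N(\mathcal F)$ be the least nonnegative number such that
$$\mathbb E\sup_{(f,K)\in\mathcal F}\big(\langle g,f\rangle-\beta K\big)\le\mathcal N(\mathcal F)\,m/\beta\qquad\text{for all }\beta>0.$$
We use three rules.

- **(R1) Contraction.** Applying an $L$-Lipschitz map to each $f_i$ multiplies $\mathcal N$ by at most $L^2$. This follows from (F2). For ordinary sets it multiplies $\mathrm{wd}$ by at most $L$.
- **(R2) Averaging.** Let $\mathcal F_\omega$ be a random family. Suppose each member of $\mathcal F$ is the expectation of a random pair lying in $\mathcal F_\omega$, under a coupling with $\omega$ that may depend on the member. Then $\mathcal N(\mathcal F)\le\mathbb E\,\mathcal N(\mathcal F_\omega)$. To see this, bound the random pair by the supremum over $\mathcal F_\omega$ for each fixed $g$.
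- **(R3) Removing prices.** If all prices are at most $K_0$, the vectors $f$ form a set of width at most $2\sqrt{\mathcal N(\mathcal F)mK_0}$. This follows by optimising $\beta$.

## 4 ModeSketch: algorithm and analysis

> **Algorithm ModeSketch$(X,w,k,\varepsilon)$**
>
> While the number $m$ of attributes with positive weight exceeds $A_0k/\varepsilon^2$:
> 1. Among all $y\in[-1,1]^m$ with at least $m/4$ entries equal to $-1$, find one with the least $\delta$ such that $|\sum_iy_iw_i\,\mathrm{cost}_i(P)|\le\delta\,\mathrm{cost}_w(P)$ for all $k$-clusterings $P$.
> 2. Replace each $w_i$ by $(1+y_i)w_i$.
>
> Return the attributes of positive weight, with their weights.

Here $A_0$ is a large absolute constant. We show that $\delta=O(\sqrt{k/m})$ in every round. Until Theorem 1 we fix one round, and keep only its $m$ attributes of positive weight.

### 4.1 A reference clustering

Fix an optimal $k$-clustering. Let $B$ be the set of its at most $k$ modes, and let $\bar x\in B$ be the mode assigned to $x$. Put $R_i=\{x\in X:x_i\ne\bar x_i\}$, so the optimal cost is $\sum_iw_i|R_i|$.

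For every nonempty $C\subseteq X$, fix a *base* $o(C)\in B$ minimising $\sum_{x\in C}HD_w(x,o(C))$. Define
$$\mathrm{load}_i(P)=|R_i|+\sum_{C\in P}|\{x\in C:x_i\ne o(C)_i\}|.$$

**Lemma 1.** *Every $k$-clustering satisfies $\sum_iw_i\,\mathrm{load}_i(P)\le4\,\mathrm{cost}_w(P)$.*

*Proof.* Compare $o(C)$ with $\bar y$ for a uniform $y\in C$. The triangle inequality through the mode of $C$ and through $y$ gives
$$\sum_{x\in C}HD_w(x,o(C))\le2\,\mathrm{cost}_w(C)+\sum_{y\in C}HD_w(y,\bar y).$$
Sum over $C\in P$ and use $\sum_iw_i|R_i|\le\mathrm{cost}_w(P)$. ∎

Now fix arbitrary *horizons* $\theta_1,\dots,\theta_m>0$. A *mixture* $\lambda$ assigns a number $\lambda_P\ge0$ to each $k$-clustering. Call it *admissible* if $\theta_i\sum_P\lambda_P\,\mathrm{load}_i(P)\le1$ for all $i$. Our goal is to bound the width of
$$V_\theta=\Big\{\Big(\theta_i\sum_P\lambda_P\,\mathrm{cost}_i(P)\Big)_{i\le m}:\lambda\text{ admissible}\Big\}.$$

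### 4.2 First hits of short lists

A *record* is a triple $(t,z,o)$ with a time $t>0$, a point $z\in X$ and a base $o\in B$. It *hits* attribute $i$ if $t\le\theta_i$ and $z_i\ne o_i$. A *list* is a finite set of records with distinct times. Let $T_i$ be the time of its first record that hits $i$, with $T_i=\infty$ if there is none. Let $Y_i$ be the category $z_i$ of that record.

For an ordered pair of lists, with primes referring to the second, define
$$F_i=\big([T_i<\infty],\ [T_i'<\infty],\ [T_i\le T_i'],\ [T_i'\le T_i],\ [T_i'<\infty]\,e_{Y_i'}\big)\in\mathbb R^4\times\mathbb R^\Sigma.$$
Distinct values of $F_i$ are at distance at least 1. So every bounded function of $F_i$ is Lipschitz, with a constant independent of $\Sigma$.

Fix *heights* $h:X\to(0,\infty)$. Let $\varrho(t)=\max\{|R_i|:\theta_i\ge t\}$. Here and below, an empty maximum is 0. The price of a record $(t,z,o)$ is $1+\ln(1+h(z)\varrho(t))$. The price of a pair of lists is $k$ plus the prices of all their records. Let $\mathcal F_h$ be the priced family of the vectors $F=(F_i)_i$ of all pairs of lists. Put
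$$\Lambda_i=\sum_{z\in R_i}(1+|R_i|h(z))^{-2},\qquad\bar\Lambda=\frac1m\sum_i\Lambda_i.$$

**Lemma 2.** $\mathcal N(\mathcal F_h)\le A\ln(2+\bar\Lambda)$.

*Proof.* Fix an integer $K\ge k$, and consider pairs of lists of price at most $K$.

*Step 1: counting answers.* A *probe* is a pair $(i,\psi)$ with $\psi:\Sigma\to\{0,1\}$. Its answer consists of the four bits of $F_i$, together with $\psi(Y'_i)$ when $T_i'<\infty$. Fix $M\ge K$ probes, and let $\Omega$ be the sum of $\Lambda_i$ over them. We claim that the number of possible answer vectors is at most
$$\big(A(M+\Omega)/K\big)^{3K}.\tag{1}$$

Choose one pair of lists for each answer vector. In each record $(t,z,o)$, replace $z$ by $\bar z$ unless some probed attribute $i$ has $z\in R_i$ and $t\le\theta_i$. This changes no answer. Let $Z\subseteq X$ be the set of points that remain. Then $|Z|+|B|\le K$.

Let $\omega(z)$ be the sum of $(1+|R_i|h(z))^{-2}$ over the probes with $z\in R_i$. Thus $\sum_z\omega(z)=\Omega$. A point $z$ that remains in a record of time $t$ has $\omega(z)\ge(1+h(z)\varrho(t))^{-2}$. Hence $\prod_{z\in Z}\omega(z)\ge e^{-2K}$, and the number of possible sets $Z$ is at most
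$$e^{2K}\sum_{J\le K}\Omega^J/J!\le\big(e^3(K+\Omega)/K\big)^K.$$

Fix $Z$. Encode a list by the vector $\xi=\sum_{(t,z,o)}\eta^t(e_z-e_o)\in\mathbb R^{Z\cup B}$. The number $\eta>0$ will be small enough for all of the finitely many chosen lists. For attribute $i$, define $d\in\mathbb R^\Sigma$ by $d_a=\sum_{y:y_i=a}\xi_y$. This is linear in $\xi$. If $(t,z,o)$ is the first record with $z_i\ne o_i$, then
$$d=\eta^t\big(e_{z_i}-e_{o_i}+o(1)\big)\qquad(\eta\to0).$$
If there is no such record, then $d=0$. Define $\xi'$ and $d'$ likewise for the second list.

The four bits of $F_i$ are determined by the signs of
$$\|d\|_2^2-\eta^{2\theta_i},\qquad\|d'\|_2^2-\eta^{2\theta_i},\qquad2\|d\|_2^2-\|d'\|_2^2,\qquad2\|d'\|_2^2-\|d\|_2^2.$$
Suppose the first hit of the second list is $(t,z,o)$, and put $q=\sum_a\psi(a)d_a'^2$. The signs of $4q-\|d'\|_2^2$ and $4q-3\|d'\|_2^2$ determine $\psi(z_i)+\psi(o_i)$. When this sum is 1, the sign of $\sum_a\psi(a)d'_a$ determines $\psi(z_i)$.

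So all answers are determined by the signs of $7M$ polynomials of degree at most 2 in at most $2K$ variables. Now (F3) gives (1).

*Step 2: entropy.* Let $\mathcal G$ be a set of vectors $F$ of price at most $K$, any two differing on at least $\delta m$ attributes. A uniformly random probe distinguishes two given members with probability at least $\delta/2$. Take $M=K+\lceil4\delta^{-1}\ln(2|\mathcal G|)\rceil$ independent random probes. They distinguish all members with probability at least $3/4$. Also, $\Omega\le2M\bar\Lambda$ with probability at least $1/2$.

Both events can therefore occur together. By (1), the number $y=K^{-1}\ln|\mathcal G|$ satisfies $y\le3\ln\big(A(1+\bar\Lambda)(1+y)/\delta\big)$. Hence $y\le A\ln((2+\bar\Lambda)/\delta)$.

Each attribute contributes at most 6 to a squared distance. So Dudley's inequality bounds the width of the vectors of price at most $K$ by $U\sqrt K$, where $U=A\sqrt{m\ln(2+\bar\Lambda)}$.

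*Step 3: all prices together.* For $2^l\ge k$, let $G_l$ be the supremum of $\langle g,F\rangle$ over prices at most $2^l$. Its mean is at most $U2^{l/2}$ and its variance is at most $5m$. A vector with price in $(2^{l-1},2^l]$ contributes at most $G_l-\beta2^{l-1}$. Using $(x-u)_+\le x^2/(4u)$, we get
$$\mathbb E\sup_{\mathcal F_h}\big(\langle g,F\rangle-\beta K\big)\le\sum_l\big(U2^{l/2}-\beta2^{l-2}\big)_++\sum_l\frac{5m}{\beta2^l}\le\frac{A(U^2+m)}\beta.\qquad∎$$

### 4.3 From a mixture to short lists

Let $\Xi,\Xi'$ be independent unit-rate Poisson processes on $X\times(0,\infty)$. Let $h(z)$ be the least height of a point of $\Xi\cup\Xi'$ above $z$. These objects do not depend on the mixture. The density of $h(z)$ is at most 2, so
$$\mathbb E\Lambda_i\le2|R_i|\int_0^\infty(1+|R_i|u)^{-2}\,du\le2.$$
Lemma 2 then gives
$$\mathbb E\,\mathcal N(\mathcal F_h)\le A.\tag{2}$$

Fix an admissible $\lambda\ne0$. Put $\kappa=\sum_P\lambda_P$ and $\lambda_C=\sum_{P\ni C}\lambda_P$. Then
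$$\sum_{C\ni z}\lambda_C=\kappa,\qquad\sum_C\lambda_C\le k\kappa,\qquad\kappa\theta_i|R_i|\le1.\tag{3}$$

Independently of $\Xi$ and $\Xi'$, let each cluster $C$ *arrive* at the times of a Poisson process of rate $\lambda_C|C|$. List the arrivals in time order as $(t_j,C_j)$, and put
$$H_j(z)=\sum_{l\le j}[z\in C_l]/|C_l|.$$
The *territory* of arrival $j$ is $\{(z,u):H_{j-1}(z)<u\le H_j(z)\}$. Territories are disjoint and have measure 1.

If territory $j$ contains points of $\Xi$, pick one uniformly and call its first coordinate $z_j$. Define $z_j'$ from $\Xi'$ in the same way. Given the arrivals, all these samples are independent. Each exists with probability $\alpha=1-1/e$, and is then uniform in its cluster. So the arrivals, marked with their samples, form a Poisson process. Moreover $h(z_j)\le H_j(z_j)$, and likewise for $z'_j$.

For a cluster $C$, let $u_i(C)\in\mathbb R^\Sigma$ be the vector of category frequencies of attribute $i$, with the entry at $o(C)_i$ set to zero. Let $s_i(C)=\|u_i(C)\|_1$. Then
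$$\mathrm{cost}_i(C)=|C|s_i(C)-\mathrm{gain}_i(C),\qquad\mathrm{gain}_i(C)=|C|\big(\|u_i(C)\|_\infty+s_i(C)-1\big)_+.\tag{4}$$
Positive gain forces $s_i(C)>1/2$. Define
$$\tau(C)=\max\{\theta_i:\mathrm{gain}_i(C)>0\},\qquad W(o,o')=\max\{\theta_i:o_i\ne o'_i\}.$$
Omitting arrivals whose sample does not exist, form four lists:
$$\begin{aligned}
L_1&=\{(t_j,z_j,o(C_j)):t_j\le W(\bar z_j,o(C_j))\},&L_3&=\{(t_j,z_j,o(C_j)):t_j\le\tau(C_j)\},\\
L_2&=\{(t_j,z_j,\bar z_j):t_j\le W(\bar z_j,o(C_j))\},&L_4&=\{(t_j,z_j',o(C_j)):t_j\le\tau(C_j)\}.
\end{aligned}$$

**Lemma 3.** *The expected total price of the records in each list is at most $Ak$.*

*Proof.* We first count records. Scan the attributes in order of decreasing horizon. Let $I$ consist of those that strictly refine the partition of $B$ induced by the earlier ones, so $|I|<k$. The first attribute that separates $o$ from $o'$ belongs to $I$. Thus $W(o,o')\le\sum_{i\in I}\theta_i[o_i\ne o_i']$.

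Since $[\bar z_i\ne o_i]\le[z_i\ne\bar z_i]+[z_i\ne o_i]$, admissibility gives
$$\sum_C\lambda_C\sum_{z\in C}W(\bar z,o(C))\le|I|<k.\tag{5}$$
This bounds the expected sizes of $L_1$ and $L_2$.

Suppose $\mathrm{gain}_i(C)>0$. Then more than $|C|/4$ points of $C$ lie in $R_i$, or more than $|C|/4$ of them have $\bar z_i\ne o(C)_i$. In the first case $\theta_i|C|\le4/\kappa$ by (3). In the second, $\theta_i|C|\le4\sum_{z\in C}W(\bar z,o(C))$. By (3) and (5), $\sum_C\lambda_C|C|\tau(C)\le8k$. This bounds the expected sizes of $L_3$ and $L_4$.

Now apply Mecke's formula to a record at time $t$ from cluster $C$ with sample $z$. By (3), earlier arrivals contribute $\kappa t$ in expectation to the height $H_j(z)$, and $\varrho(t)\le1/(\kappa t)$. By Jensen's inequality, the expected price of the record is at most
$$1+\ln\Big(2+\frac1{\kappa t|C|}\Big)\le1+\ln3+\ln^+\frac1{\kappa t|C|}.$$
The constant terms total $O(k)$ by the size bounds. The last term totals at most
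$$\sum_C\lambda_C|C|\int_0^\infty\ln^+\frac1{\kappa t|C|}\,dt=\sum_C\frac{\lambda_C}\kappa\le k.\qquad∎$$

### 4.4 Recovering the costs

**Lemma 4.** *For all horizons $\theta$, we have $\mathrm{wd}(V_\theta)\le A\sqrt{km}$.*

*Proof.* Call a vector depending on $\lambda$ *narrow* if, as $\lambda$ ranges over the admissible mixtures, it sweeps out a set of width $O(\sqrt{km})$. For $\lambda=0$ take all lists empty. By (R1), applying Lipschitz functions attribute by attribute to a bounded number of narrow vectors gives a narrow vector.

By (2), Lemma 3 and (R1)–(R3), the expectation of any fixed bounded function of $F_i$, for a pair of our lists, is narrow. We treat the two terms of (4) separately.

*The linear term.* Let $\mathrm{Lin}_i=\sum_C\lambda_C|C|s_i(C)$. For $r=1,2$, the number of records of $L_r$ that hit $i$ is Poisson. Its mean $\nu_{r,i}$ is at most 1 by admissibility. The no-hit probabilities $e^{-\nu_{r,i}}\in[1/e,1]$ are narrow, so $\nu_1$ and $\nu_2$ are narrow.

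If $\bar z_i=o(C)_i$, a sample $z$ from $C$ hits $i$ in $L_1$ exactly when it does in $L_2$. Otherwise $W(\bar z,o(C))\ge\theta_i$, so both lists retain it at all times up to $\theta_i$. Therefore
$$\nu_{1,i}-\nu_{2,i}=\alpha\theta_i\sum_C\lambda_C\sum_{z\in C}\big([z_i\ne o(C)_i]-[z_i\ne\bar z_i]\big)=\alpha\theta_i\big(\mathrm{Lin}_i-\kappa|R_i|\big).$$
The vectors $(\kappa\theta_i|R_i|)_i$ lie on one segment in $[0,1]^m$, which has width at most $\sqrt m$. So $(\theta_i\mathrm{Lin}_i)_i$ is narrow.

*The gain term.* Let $\mathrm{Gain}_i=\sum_C\lambda_C\,\mathrm{gain}_i(C)$. Let $T_i$ refer to $L_3$, and $T'_i,Y_i'$ to $L_4$. Write $\mathbb E'$ for the expectation over $\Xi'$ and the samples $z'_j$, with everything else fixed. Define
$$\mathbf a_i=\mathbb E'\big([T_i<\infty,\ T_i\le T_i'],\ \alpha^{-1}[T_i=T_i'<\infty],\ \alpha^{-1}[T_i=T_i'<\infty]\,e_{Y_i'}\big).$$
If $T_i=\infty$, then $\mathbf a_i=0$. Otherwise let $J$ be the arrival at time $T_i$, and let $\pi$ be the conditional probability that $T_i'\ge T_i$. The sample $z'_J$ is independent of the earlier samples, so
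$$\mathbf a_i=\big(\pi,\ \pi s_i(C_J),\ \pi u_i(C_J)\big).$$

On the convex set $\{\|u\|_\infty\le s\le\pi\le1\}$, define
$$\Phi(\pi,s,u)=\frac{\pi}{\max(s,\pi/2)}\,\big(\|u\|_\infty+s-\pi\big)_+,\qquad\Phi(0)=0.$$
The first factor is at most 2 and has gradient $O(1/\pi)$. The second is at most $\pi$ and is $O(1)$-Lipschitz. So $\Phi$ is Lipschitz with an absolute constant. By (4), when $T_i<\infty$,
$$\Phi(\mathbf a_i)=\pi\,\frac{\mathrm{gain}_i(C_J)}{|C_J|\,s_i(C_J)}\in[0,1].$$

We claim that $\Psi_i=\mathbb E\,\Phi(\mathbf a_i)$ is narrow. Fix $\Xi$. Consider the family of all vectors $(\mathbf a_i)_i$, over all admissible $\lambda$ and all outcomes of the arrivals and the samples $z_j$. Price each by $\mathbb E'$ of the price of $(L_3,L_4)$. By (R1) and (R2), this family has $\mathcal N\le A\,\mathbb E_{\Xi'}\mathcal N(\mathcal F_h)$. Apply $\Phi$ using (R1), and average over the remaining randomness using (R2). By (2) the result has $\mathcal N\le A$, and by Lemma 3 its prices are $O(k)$. Now (R3) proves the claim.

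Next we compute $\Psi_i$. Let $\sigma_i(t)$ be the probability that neither list hits $i$ before time $t$. Every cluster with positive gain on $i$ has $\tau(C)\ge\theta_i$. Its arrivals therefore hit $i$ in $L_3$ at rate $\alpha\lambda_C|C|s_i(C)$ throughout $(0,\theta_i]$. Mecke's formula gives
$$\Psi_i=\int_0^{\theta_i}\alpha\sum_C\lambda_C\,\mathrm{gain}_i(C)\,\sigma_i(t)\,dt=\alpha\theta_i\,\mathrm{Gain}_i\,S_i,\qquad S_i=\int_0^1\sigma_i(\theta_iv)\,dv.$$

The number of arrivals that hit $i$ in either list is Poisson with mean at most 2. Hence $S_i\ge e^{-2}$. Also, $S_i$ is the probability of no hit after all times in both lists are divided by an independent uniform $v\in(0,1)$. This operation does not raise prices, because $\varrho$ is nonincreasing. So $S$ is narrow.

Thus $\theta_i\mathrm{Gain}_i=\Psi_i/(\alpha S_i)$ is a Lipschitz function of two narrow vectors. Subtracting it from the linear term completes the proof. ∎

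### 4.5 Deleting attributes

**Lemma 5.** *In each round of ModeSketch, $\delta\le A\sqrt{k/m}$.*

*Proof.* Let $\mathbb B_1,\mathbb B_2$ be the unit balls of $\ell_1^m,\ell_2^m$. Put $\delta_0=\sqrt{k/m}$ and $E=(\sqrt k/m)\mathbb B_2$, so $E\subseteq\delta_0\mathbb B_1$. Consider the convex set
$$V=\Big\{\Big(w_i\sum_P\lambda_P\,\mathrm{cost}_i(P)\Big)_i:\lambda\ge0,\ \sum_P\lambda_P\,\mathrm{cost}_w(P)\le1\Big\}.$$
We show that $A^m$ translates of $E$ cover $V$.

Given such a $\lambda$, put $r_i=1+\lfloor mw_i\sum_P\lambda_P\,\mathrm{load}_i(P)\rfloor$. Lemma 1 gives $\sum_ir_i\le5m$. So there are at most $2^{5m}$ vectors $r$, and each has $\prod_ir_i\le5^m$. The mixture is admissible for $\theta_i=mw_i/r_i$, and its point of $V$ lies in $\mathrm{diag}(r/m)V_\theta$.

By Lemma 4 and Sudakov's inequality, $e^m$ balls of radius $A\sqrt k$ cover $V_\theta$. Under $\mathrm{diag}(r/m)$, each ball becomes a translate of $A\,\mathrm{diag}(r)E$, an ellipsoid containing $E$. The usual volume argument covers this ellipsoid by $(3A)^m\prod_ir_i$ translates of $E$. This proves the covering bound.

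Consequently, $A^m$ translates of $3\mathbb B_1$ cover the symmetric convex body $D=\delta_0^{-1}(V-V)+\mathbb B_1$. Thus $\mathrm{vol}(D)\le A^m/m!$, and (F4) gives $\mathrm{vol}(D^\circ)\ge A^{-m}$.

Since $0\in V$, we have $D^\circ\subseteq[-1,1]^m$ and $|\langle y,v\rangle|\le\delta_0$ for all $y\in D^\circ$, $v\in V$. By (F5), some $y\in AD^\circ\cap[-1,1]^m$ has at least half its entries equal to $\pm1$. After negating $y$ if necessary, at least $m/4$ entries equal $-1$.

For each $P$ of positive cost, $V$ contains $(w_i\,\mathrm{cost}_i(P)/\mathrm{cost}_w(P))_i$, which gives the required inequality. Clusterings of cost zero satisfy it trivially. ∎

We can now state the main result.

**Theorem 1.** *For every categorical dataset, all weights $w\ge0$, every $k\ge1$ and every $\varepsilon\in(0,1)$, ModeSketch returns weights $w'\ge0$ with $O(k/\varepsilon^2)$ nonzero entries such that every $k$-clustering $P$ satisfies*
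$$(1-\varepsilon)\,\mathrm{cost}_w(P)\le\mathrm{cost}_{w'}(P)\le(1+\varepsilon)\,\mathrm{cost}_w(P).$$

*Proof.* Each round reduces $m$ by a factor of at least $4/3$, and multiplies every cost by a factor within $1\pm A\sqrt{k/m}$. These errors are dominated by a geometric series, whose sum is at most $A\varepsilon/\sqrt{A_0}$. For large $A_0$ this is at most $\varepsilon/2$, so the product of the factors lies within $1\pm\varepsilon$. ∎

### 4.6 Small alphabets and numerical data

**Lemma 6.** *Let $p_1\ge p_2\ge\cdots$ be a distribution on categories. Map the categories independently and uniformly to $q$ symbols, and let $p^*$ be the largest mass of a symbol. Then*
$$\Big(1-\frac2{\sqrt q}\Big)(1-p_1)\le\mathbb E(1-p^*)\le1-p_1.$$
*For $q=2$ we have $\frac38(1-p_1)\le\mathbb E(1-p^*)\le\frac12(1-p_1)$.*

*Proof.* Clearly $p^*\ge p_1$. Let $M_b$ be the mass sent to symbol $b$ by the categories other than the first. Then $p^*-p_1\le M_{\psi(1)}+\max_b(M_b-p_1)_+$. The first term has mean $(1-p_1)/q$. For the second,
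$$\sum_b(M_b-p_1)_+^2\le\sum_{a\ne a',\ a,a'\ge2}p_ap_{a'}\,[\psi(a)=\psi(a')],$$
and the right side has mean at most $(1-p_1)^2/q$. This proves the first claim.

For $q=2$, we have $1-p^*=\frac12(1-|\sum_a\epsilon_ap_a|)$ with independent random signs $\epsilon_a$. It suffices to show that
$$p_1\le\mathbb E\Big|\sum_a\epsilon_ap_a\Big|\le\tfrac14+\tfrac34p_1.$$
The lower bound is Jensen's inequality. For the upper bound, a sorted distribution is a convex combination of uniform distributions on initial segments. By convexity we only need $\mathbb E|\epsilon_1+\dots+\epsilon_l|\le(l+3)/4$. This holds for $l=1,2$. Adding two more signs raises the left side by the probability that the sum is zero at the even one of the times $l$ and $l+1$, which is at most $1/2$. ∎

A sketch has *distortion* $D$ if it multiplies the cost of every $k$-clustering by a factor in $[1,D]$.

**Theorem 2.** *Let $k\ge1$ and $\varepsilon\in(0,1)$.*

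*(a) Every categorical dataset has an $\varepsilon$-sketch of dimension $O(k/\varepsilon^2)$ over $O(1/\varepsilon^2)$ symbols.*

*(b) It also has a binary sketch of dimension $O(k/\varepsilon^2)$ and distortion $4/3+\varepsilon$.*

*(c) Every finite $X\subset\ell_1^n$ maps into $\ell_1^{O(k/\varepsilon^2)}$ so that $\sum_{C\in P}\min_y\sum_{x\in C}\|x-y\|_1$ is preserved within $1\pm\varepsilon$ for every $k$-clustering $P$.*

*Proof.* For (a) and (b), replace attribute $i$ by all the attributes $\psi(x_i)$, where $\psi$ ranges over the maps from $\Sigma$ to $q$ symbols. Give each weight $w_iq^{-|\Sigma|}$. Apply Lemma 6 in every cluster, with $q=\lceil36/\varepsilon^2\rceil$ or $q=2$. Then apply Theorem 1 with a small constant multiple of $\varepsilon$, and rescale the weights in case (b).

For (c), replace coordinate $i$ by the bits $[x_i>t]$, one for each gap between consecutive data values, weighted by the length of the gap. A median is on a majority side of every threshold, so the $k$-median cost equals the $k$-modes cost of these bits. Apply Theorem 1 and multiply each surviving bit by its weight. ∎

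**Computational complexity of ModeSketch:** There are $O(\log n)$ rounds. Each can be carried out by solving at most $2^m$ linear programs with $O(k^N+m)$ constraints. We do not claim a polynomial-time construction. Once the sketch of Theorem 1 is known, compressing a point only requires reading $O(k/\varepsilon^2)$ of its entries.

## 5 Lower bounds

### 5.1 Dimension

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $k\ge2$ and $\varepsilon\le\varepsilon_0$, some dataset with unit weights has no $\varepsilon$-sketch of dimension less than $k/(A\varepsilon^2)$. The sketch may use any map, alphabet and nonnegative weights.*

*Proof.* Let $r$ be the largest odd integer at most $(64\varepsilon)^{-2}$. We may assume $r\ge10^5$. Put $\ell=\lfloor k/2\rfloor$ and $Q=600kr$.

The dataset has $\ell$ blocks. Block $b$ is a copy of $\{\pm1\}^r$, with each attribute repeated $Q^b$ times and each point repeated $Q^{\ell-b}$ times. Each block has its own attributes, which are constant on every other block. One further attribute names the block.

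Divide all costs by $Q^\ell r2^{r-1}$, so an unsplit block costs 1. Splitting a block according to a function $\sigma:\{\pm1\}^r\to\{\pm1\}$ saves
$$\frac1r\sum_i|\hat\sigma(\{i\})|\le\frac1{\sqrt r}.$$
For $\sigma_y(x)=\mathrm{sign}\langle y,x\rangle$ with $y\in\{\pm1\}^r$, the saving is at least $1/\sqrt{2r}$ by Khintchine's inequality.

Consider an $\varepsilon$-sketch with weights $v_1,\dots,v_d$. We may assume $d\le kr$.

*Good blocks.* Let $\mathrm{err}_b$ be the largest difference between the true saving and the sketch's saving in block $b$. Split all blocks whose worst error is positive, in their worst way, and compare with the unsplit clustering. Do the same for negative errors. This gives $\sum_b\mathrm{err}_b\le4\varepsilon\ell$. The unsplit blocks also cost at most $2\ell$ in total in the sketch.

So at least $\ell/2$ blocks have $\mathrm{err}_b\le16\varepsilon\le1/(4\sqrt r)$ and sketch cost at most 8. Fix such a block. In the sketch, every split saves at most $2/\sqrt r$, and every $\sigma_y$ saves at least $1/(4\sqrt r)$.

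*One attribute.* Give the cube its uniform probability measure. Sketch attribute $j$ then has effective weight $u_j=2v_j/(rQ^b)$. It partitions the cube into classes $E_a$ of masses $p_1\ge p_2\ge\cdots$, and it costs $u_j(1-p_1)$. Put
$$\Delta=p_1-p_2,\qquad D_a=\mathbb E_x\,\sigma(x)[x\in E_a],\qquad M=\max_a|D_a|.$$
The saving per unit weight is $\gamma_j=\max_{a,a'}\frac12(p_a+p_{a'}+D_a-D_{a'})-p_1\ge0$. Hence
$$\tfrac12|D_1-D_2|-\tfrac12\Delta\le\gamma_j\le(M-\Delta/2)_+.\tag{6}$$

Take $\sigma=\sigma_y$ with $y$ uniform. Then $\mathbb ED_a^2=\sum_S\widehat{\mathrm{Maj}}(S)^2\,\widehat{1_{E_a}}(S)^2$. We use standard Fourier facts [23]. The coefficients of majority vanish for even $|S|$, and their squares are at most $1/r$. By symmetry and Parseval's identity, their squares are at most $3/r^2$ for $3\le|S|\le r-2$. The level-one weight of $1_{E_a}$ is at most $\sqrt3\,p_a^{3/2}$, by Hölder's and Khintchine's inequalities. Its top coefficient is at most $p_a$ in absolute value. Summing over $a$ gives
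$$\mathbb EM^2\le\frac{2(1-p_1)}r,\qquad\mathbb EM^2\le\frac{3\sqrt{p_1}+3/r}r.\tag{7}$$

*Tied attributes.* Put $\eta=10^{-10}$. Call $j$ *tied* if $\Delta<64/\sqrt r$ and $p_1>\eta$, and let $J$ be the set of tied attributes. Every other attribute has $\mathbb E\gamma_j\le(1-p_1)/(64\sqrt r)$. For large $\Delta$ this follows from $\gamma_j\le M^2/(2\Delta)$ and the first bound in (7). For small $p_1$ it follows from the second bound.

So the untied attributes save at most $1/(8\sqrt r)$ in expectation, and the tied ones must save at least as much. Each tied attribute has $\mathbb E\gamma_j\le\sqrt{2/r}$ and $1-p_1\ge1/3$. Therefore
$$\tfrac1{12}\le\sum_{j\in J}u_j\le24.$$

For $j\in J$, let $f_j$ be the indicator of its largest class minus that of its second largest. Then $\mathbb E|f_j|\ge\eta$. By Khintchine's and Jensen's inequalities, some signs $\epsilon_j$ satisfy
$$\mathbb E_x\Big|\sum_{j\in J}\epsilon_ju_jf_j(x)\Big|\ge\frac\eta{\sqrt2}\Big(\sum_{j\in J}u_j^2\Big)^{1/2}.$$
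Split the block by the sign of this sum. By (6), the saving is at least $\frac\eta{2\sqrt2}(\sum_Ju_j^2)^{1/2}-24\cdot32/\sqrt r$. It is also at most $2/\sqrt r$. Hence $\sum_Ju_j^2\le A/r$.

The tied attributes with $u_j\ge1/(24d)$ have total weight at least $1/24$. By Cauchy–Schwarz there are at least $r/A$ of them, and all have $u_j\in[1/(24d),24]$. Since $Q>576d$, no attribute has its effective weight in this interval for two different blocks. Thus $d\ge\ell r/(2A)$. ∎

### 5.2 Alphabet

**Theorem 4.** *(a) For every $k\ge2$, some dataset has no binary sketch of distortion less than $4/3$, in any dimension.*

*(b) For every $q\ge2$ and $k\ge Aq^{3/2}$, some dataset has no $\varepsilon$-sketch over $q$ symbols with $\varepsilon<1/(A\sqrt q)$, in any dimension.*

*Proof.* Both datasets have a single attribute, on which all points differ. A cluster of $t$ points then costs $t-1$.

(a) Take three points. In a binary sketch, the cost of the triple is half the sum of the costs of its three pairs. Distortion $D$ therefore requires $2\le\frac32D$.

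(b) Put $t=\lceil2\sqrt q\rceil+3$, and take $N=1000t^3\le k$ points. Every subset, together with singletons, forms a $k$-clustering. Draw $t$ points independently and uniformly.

Fix a sketch attribute $j$. Let $p$ be its distribution of symbols, and let $\delta_j$ be the probability that two independent points differ on it. Let $n_a$ be the symbol counts in the sample, $L=\max_an_a$, and $a_1$ the first symbol drawn. The identity $t(t-L)=\sum_an_a(t-n_a)-\sum_an_a(L-n_a)$ gives
$$\mathbb E(t-L)=(t-1)\delta_j-\mathbb E(L-n_{a_1}).$$

Condition on the first two symbols being $a\ne b$. We claim that $\min(n_a,n_b)<L$ with probability at least $1/50$.

- If $p_a+p_b\ge1/(10t)$, the other draws contain $a$ or $b$ with probability at least $1/25$. Given how many they contain, $n_a=n_b$ has probability at most $1/2$.
- Otherwise the other draws avoid both symbols with probability at least $0.9$. By the birthday bound, they repeat some symbol with probability at least $1-e^{-2}$.

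This proves the claim. By symmetry between the first two draws, $\mathbb E(L-n_{a_1})\ge\delta_j/100$.

Now sum over $j$ with the sketch's weights $v_j$. Preserving pairs gives $\sum_jv_j\delta_j\le1+\varepsilon$. The $t$ points are distinct with probability at least $1-t^2/N$. Hence
$$\Big(1-\frac1{1000t}\Big)(1-\varepsilon)(t-1)\le(1+\varepsilon)\Big(t-1-\frac1{100}\Big),$$
which forces $\varepsilon\ge1/(250t)$. ∎

## 6 Conclusion

The $k$-modes costs of any categorical dataset can be preserved in $\Theta(k/\varepsilon^2)$ dimensions, and selecting original attributes is as good, up to a constant, as any other categorical sketch. A random binary category map is the best binary encoding for this objective in the worst case. Accuracy beyond its factor $4/3$ requires a larger alphabet.

Three questions remain. The first is whether the optimal dimension can be reached in polynomial time. The second is the optimal alphabet when $k$ is small compared with $1/\varepsilon$. The third is whether real-valued coordinates allow fewer dimensions for $k$-median in $\ell_1$, since Theorem 3 concerns categorical sketches.
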